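# Root-$n$ estimation of Markov-switching AR(1) models with martingale difference noise of unknown law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate an AR(1) model whose coefficient and volatility are driven by a hidden Markov chain with $K\ge2$ states, when the noise is dependent and its law is unknown. The existing moment estimator for this model uses autocovariances. It requires a rank condition that fails at every parameter once $K\ge2$. We construct new moment conditions and prove that they identify the parameter globally and have a Jacobian of full rank, for every $K$ and every parameter outside an explicit null set. The noise may be any stationary ergodic martingale difference sequence with finite variance that satisfies an anti-concentration condition. The resulting estimator of the autoregressive coefficients, the transition matrix and the volatility ratios is strongly consistent and asymptotically normal. No mixing assumption and no moment beyond the second is needed. Under the usual mixing and moment conditions, the central limit theorem also covers the overall scale. The asymptotic covariance matrix is estimated consistently under the same assumptions.

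**Keywords:** Markov-switching models, hidden regimes, martingale differences, identification, method of moments, asymptotic normality.

## 1. Introduction

Many time series alternate between a few types of dynamics, at dates that the statistician does not see. Since Hamilton (1989), such series have been described by autoregressions whose parameters follow a hidden Markov chain. Their likelihood theory is well developed when the noise is independent and identically distributed (i.i.d.) with a parametric law; see Francq and Roussignol (1998), Douc et al. (2004) and Kasahara and Shimotsu (2019). Francq and Zakoïan (2008) use autocovariances of powers to estimate a parametric switching GARCH model. Gassiat and Rousseau (2016) obtain the rate $\sqrt n$ with i.i.d. noise of unknown law, in a model where only the mean switches.

Much less is known for dependent noise, for instance under conditional heteroscedasticity of unknown form. Boubacar Maïnassara and Rabehasaina (2020) treat an observed chain. The closest work to ours is Boubacar Maïnassara, Bra and Rabehasaina (2025), hereafter BBR. They consider the autoregressive hidden Markov chain model of order one, or ARHMC(1), with uncorrelated and strongly mixing noise having $4+2\nu$ moments. Their Theorems 2 and 3 give a local root of an autocovariance equation that is consistent and asymptotically normal, provided that a certain Jacobian has rank $K^2+K$. Boubacar Maïnassara et al. (2026) extend the method to order $p$, again assuming full rank.

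At order one this rank never exceeds $2K$ (Proposition 2), as follows directly from the ARMA structure found by Francq and Zakoïan (2001) and Zhang and Stine (2001). These theorems therefore cover no ARHMC(1) model with two or more regimes.

The present paper obtains their conclusions for every $K\ge2$, with a different estimator. There are three contributions.

1. Global identification and full rank are proved, under explicit conditions on the parameter that hold almost everywhere (Theorem 1).
2. The estimator is a global minimiser, and it is strongly consistent and asymptotically normal (Theorems 2 and 3). For all parameters except the overall scale, ergodicity replaces mixing, and two moments replace $4+2\nu$.
3. The asymptotic covariance matrix is estimated without further assumptions (Theorem 4). The corresponding result of BBR uses $8+4\nu$ moments.

In return we assume that the noise is a martingale difference sequence, which is stronger than being uncorrelated, and that its conditional laws are not too concentrated. All five noises simulated by BBR satisfy these assumptions, and their simulated parameter satisfies ours (Section 4.2).

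Several of our tools are borrowed. Reading a hidden state from future observations is the principle of subspace and spectral methods (Andersson and Rydén, 2009; Hsu et al., 2012). Characteristic function contrasts appear in Gassiat and Rousseau (2016), and continua of moment conditions in Carrasco and Florens (2000). The limit theory uses the martingale approximation of Gordin (1969) and the block variances of Carlstein (1986).

The specific obstacle here is that the future reveals the state only after multiplication by the current observation. Dividing by a variable that can approach zero leads to irregular estimation, as in Graham and Powell (2012). We avoid the division by combining divided differences with the independence of the noise and the chain. This construction and the proof of its rank are, to our knowledge, new.

Section 2 presents the model and Section 3 the estimator. The main results are in Section 4, and Section 5 deals with the covariance matrix. Section 6 concludes, and all proofs are in Section 7.

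## 2. Model and assumptions

Let $(\Delta_t)_{t\in\mathbb Z}$ be an unobserved stationary Markov chain on $\{1,\dots,K\}$, with $K\ge2$ known and transition matrix $P=(p_{ij})$. We observe
$$X_t=a(\Delta_t)X_{t-1}+f(\Delta_t)\eta_t. \tag{2.1}$$
We normalise $f(1)=1$ and leave $\sigma^2=\mathbb E\eta_t^2$ unknown. The parameter is $(\theta,\sigma^2)$, where
$$\theta=\big(a(1),\dots,a(K),\ (p_{ij})_{i\le K,\,j<K},\ f(2),\dots,f(K)\big)\in\mathbb R^d,\qquad d=K^2+K-1.$$
The $K^2+K$ parameters of BBR are then $(a,P,\sigma f)$.

Let $\pi_\theta$ be the stationary law, written as a column, and let $\mathbf 1$ be the vector of ones. Put
$$A_\theta=\operatorname{diag}(a(i)),\quad F_\theta=\operatorname{diag}(f(i)),\quad Q_\theta=P',\quad B_\theta=A_\theta Q_\theta,\quad C_\theta=F_\theta^{-1}A_\theta,$$
$$v_\theta=(I_K-A_\theta^2Q_\theta)^{-1}F_\theta^2\pi_\theta,\qquad \beta_k(\theta)=\mathbf 1'C_\theta^{-1}Q_\theta^kC_\theta^{-1}\pi_\theta.$$
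Let $O_\theta$ be the matrix with rows $\mathbf 1'B_\theta^k$, and $V_\theta$ the matrix with columns $B_\theta^kv_\theta$, for $0\le k<K$. A subscript $0$ on these objects means evaluation at the true value $\theta_0$.

Let $\Theta^+$ be the set where all $p_{ij}$ and $f(i)$ are positive, $a(1)<\dots<a(K)$, and the spectral radius of $A_\theta^2Q_\theta$ is less than 1. The ordering labels the regimes. Any other prescribed signs for $f$ could be used with the same proofs. Define
$$\Theta^*=\big\{\theta\in\Theta^+:\ \det B_\theta\ne0,\quad \det(O_\theta V_\theta)\ne0,\quad \beta_k(\theta)\ne0\ \text{ for }1\le k<K\big\}.$$
Up to the factor $\sigma^2$, $O_\theta V_\theta$ is the Hankel matrix of the autocovariances. The number $\beta_k$ is the mean of $(f/a)(\Delta_0)\,(f/a)(\Delta_k)$. It is positive, for example, when the $a(i)$ have a common sign.

**Proposition 1.** *The set $\Theta^*$ is open, and $\Theta^+\setminus\Theta^*$ has Lebesgue measure zero.*

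Call $(\zeta_t)$ *predictable* if each $\zeta_t$ is a real measurable function of $(\eta_s)_{s<t}$. We use the following assumptions.

**(A1)** The process $(\eta_t)$ is strictly stationary, ergodic and independent of $(\Delta_t)$. Moreover $0<\sigma_0^2<\infty$ and $\mathbb E(\eta_t\mid\eta_s,\,s<t)=0$.

**(A2)** The point $\theta_0$ is interior to a compact set $\Theta\subset\Theta^*$.

**(A3)** For every predictable sequence, $\mathbb P(\eta_1=\zeta_1)=0$.

**(A4)** There are an integer $r\ge1$ and a constant $c$ such that, for every $h>0$ and every predictable sequence,
$$\mathbb P\big(|\eta_t-\zeta_t|\le h\ \text{ for }1\le t\le r\big)\le ch^2.$$

The last assumption serves only for the limit law of the estimator of $\sigma_0^2$. It is contained in the assumptions of BBR. Here $\alpha_\eta$ denotes the strong mixing coefficients of the noise.

**(A5)** For some $\nu>0$, we have $\mathbb E|\eta_t|^{4+2\nu}<\infty$ and $\sum_k\alpha_\eta(k)^{\nu/(2+\nu)}<\infty$, and the spectral radius of $|A_0|^{4+2\nu}Q_0$ is less than 1.

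The chain is mixing, so $(\Delta_t,\eta_t)$ is ergodic. The stationary solution of (2.1) is
$$X_t=\sum_{k\ge0}a(\Delta_t)\cdots a(\Delta_{t-k+1})f(\Delta_{t-k})\eta_{t-k}. \tag{2.2}$$
The $k$th term has second moment $\sigma_0^2\mathbf 1'(A_0^2Q_0)^kF_0^2\pi_0$, so the series converges almost surely and in $L^2$.

**Remark 1.** Some restriction on $\theta_0$ is necessary. If $a$ is constant, then $f(\Delta_t)\eta_t$ can itself be taken as the noise, and neither $P$ nor $f$ can be recovered.

## 3. Estimation of the ARHMC(1) model parameters

### 3.1. Autocovariances are not enough

Let $e_t\in\mathbb R^K$ be the basis vector of index $\Delta_t$. Let $\mathcal F_t$ be generated by $(\Delta_s,\eta_s)_{s\le t}$, and let $\mathcal G_t$ be generated by $(\Delta_s)_{s\le t}$ and the whole noise sequence. By (A1),
$$\mathbb E(e_t\mid\mathcal G_{t-1})=Q_0e_{t-1},\qquad \mathbb E(\eta_te_t\mid\mathcal F_{t-1})=0.$$
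It follows from (2.1) that $\mathbb E(X_t^2e_t)=\sigma_0^2v_0$ and, for $k\ge0$,
$$\mathbb E(X_{t+k}e_{t+k}\mid\mathcal F_t)=B_0^kX_te_t,\qquad \mathbb E(X_tX_{t-k}e_t)=\sigma_0^2B_0^kv_0. \tag{3.1}$$
The autocovariances are thus $\gamma_k=\sigma^2\mathbf 1'B_\theta^kv_\theta$, as in Theorem 1 of BBR.

**Proposition 2.** *For every $N$, the Jacobian of $(\theta,\sigma^2)\mapsto(\gamma_1,\dots,\gamma_N)$ has rank at most $2K$ at every point. In particular it never has rank $K^2+K$ when $K\ge2$.*

### 3.2. New moment conditions

For $\theta\in\Theta^*$ define
$$\xi_t(\theta)=O_\theta^{-1}(X_t,\dots,X_{t+K-1})',\qquad R_\theta=O_\theta^{-1}O_0.$$
The first row of each $O_\theta$ is $\mathbf 1'$. Together with (3.1), this gives
$$\mathbb E(\xi_t(\theta)\mid\mathcal F_t)=R_\theta X_te_t,\qquad \mathbf 1'R_\theta=\mathbf 1'. \tag{3.2}$$
So $\xi_t(\theta_0)$ is an unbiased substitute for $X_te_t$.

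Fix an integer $m\ge K+1$. For $u=(u_0,\dots,u_{m-1})\in\mathbb R^m$, our first moment function is
$$\chi_t(\theta,u)=\{\xi_t(\theta)-B_\theta\xi_{t-1}(\theta)\}\exp\Big(\mathrm i\sum_{l=0}^{m-1}u_lX_{t-1-l}\Big).$$

The second expresses the independence of the noise and the chain. For a function $g$, let
$$G_\theta^g(x,y)=\operatorname{diag}\Big\{g\Big(\frac{x-a(i)y}{f(i)}\Big)\Big\}_{1\le i\le K}.$$
For bounded smooth functions $\mathbf g=(g_0,\dots,g_{m-1})$ and $x=(x_0,\dots,x_m)$, let
$$M_\theta^{\mathbf g}(x)=Q_\theta^{-1}G_\theta^{g_{m-1}}(x_{m-1},x_m)\cdots Q_\theta^{-1}G_\theta^{g_1}(x_1,x_2)\,Q_\theta^{-1}G_\theta^{g_0}(x_0,x_1).$$
Write $\underline X_t=(X_t,\dots,X_{t-m})$. We have $G_{\theta_0}^g(X_t,X_{t-1})e_t=g(\eta_t)e_t$. Conditioning successively on $\mathcal G_{t-1},\dots,\mathcal G_{t-m}$ therefore yields
$$\mathbb E\big(M_{\theta_0}^{\mathbf g}(\underline X_t)e_t\mid\mathcal G_{t-m}\big)=\prod_{l=0}^{m-1}g_l(\eta_{t-l})\;e_{t-m}. \tag{3.3}$$
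The mean of the right side is a multiple of $\pi_0$. Set $\Pi_\theta=I_K-\pi_\theta\mathbf 1'$. This matrix commutes with $Q_\theta$, and its kernel is spanned by $\pi_\theta$. Thus $\Pi_0$ annihilates the mean of (3.3).

It remains to eliminate the hidden vector $e_t$. Let $x^{[j]}$ be $x$ with $x_0,\dots,x_{j-1}$ replaced by zero, so that $x^{[0]}=x$ and $x^{[m+1]}=0$. Define
$$\delta_jM(x)=\int_0^1\frac{\partial M}{\partial x_j}(0,\dots,0,sx_j,x_{j+1},\dots,x_m)\,ds.$$
Then $x_j\,\delta_jM(x)=M(x^{[j]})-M(x^{[j+1]})$. Our second moment function is
$$\psi_t(\theta,\mathbf g)=\Pi_\theta\sum_{j=0}^m\delta_jM_\theta^{\mathbf g}(\underline X_t)\,Q_\theta^j\,\xi_{t-j}(\theta). \tag{3.4}$$
We use it with $\mathbf g_u=(y\mapsto \exp(\mathrm iu_ly))_{0\le l<m}$. The weights in (3.4) are then bounded functions of the data, which is why two moments will suffice.

### 3.3. The estimator

Let $w$ be a probability measure on $\mathbb R^m$ with full support and finite fourth moment, such as the standard Gaussian law. Regard $\mathbb H=L^2(w;\mathbb C^{2K})$ as a real Hilbert space with norm $\|\cdot\|$. Define the following elements of $\mathbb H$:
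$$\Psi_t(\theta)=\big(u\mapsto(\chi_t(\theta,u),\psi_t(\theta,\mathbf g_u))\big),\qquad \Psi(\theta)=\mathbb E\Psi_t(\theta),\qquad \hat\Psi_n(\theta)=\frac1n\sum_{t=1}^n\Psi_t(\theta).$$
Given the observations $X_{1-m},\dots,X_{n+K-1}$, take a measurable minimiser
$$\hat\theta_n\in\operatorname*{argmin}_{\theta\in\Theta}\|\hat\Psi_n(\theta)\|,$$
and set
$$\hat\sigma_n^2=\frac{\hat\gamma_0}{\tau(\hat\theta_n)},\qquad\text{where}\quad \hat\gamma_0=\frac1n\sum_{t=1}^nX_t^2,\quad \tau(\theta)=\mathbf 1'v_\theta.$$

## 4. Asymptotic properties

### 4.1. Identification, consistency and asymptotic normality

Let $J:\mathbb R^d\to\mathbb H$ be the derivative of $\Psi$ at $\theta_0$, and let $J^*$ be its adjoint.

**Theorem 1.** *Assume (A1)–(A3).*

*(i) The point $\theta_0$ is the only zero of $\Psi$ in $\Theta^*$.*

*(ii) If (A4) also holds and $m\ge K+r$, then $J$ has full rank $d$.*

**Theorem 2.** *Under (A1)–(A3), $(\hat\theta_n,\hat\sigma_n^2)\to(\theta_0,\sigma_0^2)$ almost surely.*

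The proofs are in Sections 7.2 and 7.3. To state the main result, put
$$\phi_t=-(J^*J)^{-1}J^*\Psi_t(\theta_0),\qquad \phi_t^\sigma=\frac{X_t^2-\gamma_0-\sigma_0^2\nabla\tau(\theta_0)'\phi_t}{\tau(\theta_0)},\qquad \tilde\phi_t=\begin{pmatrix}\phi_t\\ \phi_t^\sigma\end{pmatrix},$$
where $\gamma_0=\mathbb EX_t^2$.

**Theorem 3.** *Assume (A1)–(A4) and $m\ge K+r$.*

*(i) We have*
$$\sqrt n(\hat\theta_n-\theta_0)\xrightarrow{\mathcal D}\mathcal N(0,\Omega),\qquad \Omega=\sum_{k\in\mathbb Z}\operatorname{Cov}(\phi_0,\phi_k).$$

*(ii) If (A5) also holds, then*
$$\sqrt n\begin{pmatrix}\hat\theta_n-\theta_0\\ \hat\sigma_n^2-\sigma_0^2\end{pmatrix}\xrightarrow{\mathcal D}\mathcal N(0,\tilde\Omega),\qquad \tilde\Omega=\sum_{k\in\mathbb Z}\operatorname{Cov}(\tilde\phi_0,\tilde\phi_k).$$

*Both series converge absolutely.*

The proof is in Section 7.4. By the delta method, (ii) gives asymptotic normality for the full parameter $(a,P,\sigma f)$ of BBR.

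**Remark 2.** Finitely many frequencies suffice. Take a dense sequence in $\mathbb R^m$, and keep the moment conditions at its first $N$ points. By Theorem 1 and continuity in $u$, the kernels of the corresponding Jacobians decrease to $\{0\}$. Hence, for some $N$, the Jacobian is injective and $\theta_0$ is the only zero in an open neighbourhood. The zero sets in the rest of $\Theta$ are compact and decrease to the empty set. So Theorems 2–4 also hold with $w$ uniform on these $N$ points, for all large $N$.

**Remark 3.** The set $\Theta$ can be chosen from the data. Exhaust $\Theta^*$ by compact sets $\Theta_j$, each contained in the interior of the next. Let $\hat\jmath$ be the first $j$ such that $\min_{\Theta_j}\|\hat\Psi_n\|\le n^{-1/4}$, and minimise over $\Theta_{\hat\jmath+1}$. By Theorem 1, (7.8) and (7.9), with probability tending to one $\hat\jmath$ is the first $j$ with $\theta_0\in\Theta_j$. The limit laws are therefore unchanged.

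### 4.2. Examples

Suppose that the noise is adapted to a filtration $(\mathcal U_t)$. Suppose also that, for some $q\ge1$ and $\kappa>0$,
$$\mathbb P(|\eta_t-\zeta|\le h\mid\mathcal U_{t-q})\le ch^\kappa\quad\text{for every $\mathcal U_{t-1}$-measurable }\zeta. \tag{4.1}$$
Then (A3) holds. Successive conditioning, using only the times $q,2q,\dots$, gives (A4) with $r=q\lceil2/\kappa\rceil$.

*I.i.d. and GARCH noises.* Assume a finite variance and centred innovations with a bounded density. Then (A1) holds, and (4.1) holds with $q=\kappa=1$. The window $m=K+2$ is enough.

*The other noises of BBR.* With $(\varepsilon_t)$ i.i.d. standard Gaussian, these are
$$\varepsilon_t\varepsilon_{t-1},\qquad \varepsilon_t^2\varepsilon_{t-1},\qquad \varepsilon_t/(1+|\varepsilon_{t-1}|).$$
Given $(\varepsilon_s)_{s<t}$, the probability of an interval of length $2h$ is at most $ch^{1/2}(|\varepsilon_{t-1}|^{-1/2}+|\varepsilon_{t-1}|^{1/2})$ in each case. So (4.1) holds with $q=2$ and $\kappa=1/2$.

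The first and third noises clearly satisfy (A1). The second is not a martingale difference for the filtration of $(\varepsilon_t)$, but it is one for its own filtration, which is all that (A1) asks. Indeed, its sign is that of $\varepsilon_{t-1}$, which is independent of $(|\eta_t|,\eta_{t-1},\eta_{t-2},\dots)$.

*Long-memory volatility.* Let $\eta_t=\exp(\omega_t)\varepsilon_t$, where $(\omega_t)$ is a stationary ergodic Gaussian process independent of $(\varepsilon_t)$. Conditioning on $(\omega_t)$ gives (A1), (A3) and (A4) with $r=2$. If $(\omega_t)$ has long memory, the autocovariances of $\eta_t^2$ are not summable and the mixing assumption of BBR fails. Theorem 3(i) still applies.

*The parameter simulated by BBR.* Here $a=(-0.4,0.3)$, $p_{11}=0.3$, $p_{21}=0.2$ and $f=(1,0.5)$. We find $\det P=0.1$ and $\det O_0=0.07$. The entries of $v_0$ are positive and those of $B_0v_0$ have opposite signs, so $\det V_0\ne0$. Finally $\beta_1=(\mathbb EZ)^2+0.1\operatorname{Var}Z>0$, with $Z=(f/a)(\Delta_0)$. This parameter therefore lies in $\Theta^*$.

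## 5. Estimation of the asymptotic covariance matrix

Let $\hat J_n$ be the derivative of $\hat\Psi_n$ at $\hat\theta_n$, and set
$$\hat\phi_t=-(\hat J_n^*\hat J_n)^{-1}\hat J_n^*\Psi_t(\hat\theta_n),\qquad \hat\phi_t^\sigma=\frac{X_t^2-\hat\gamma_0-\hat\sigma_n^2\nabla\tau(\hat\theta_n)'\hat\phi_t}{\tau(\hat\theta_n)}.$$
Choose integers $\ell=\ell_n\to\infty$ with $\ell/n\to0$. Put $k_n=\lfloor n/\ell\rfloor$ and $\mathcal I_j=\{(j-1)\ell+1,\dots,j\ell\}$. For a sequence of vectors $y=(y_t)$, define
$$\Sigma_n(y)=\frac1{k_n\ell}\sum_{j=1}^{k_n}\Big(\sum_{t\in\mathcal I_j}y_t\Big)\Big(\sum_{t\in\mathcal I_j}y_t\Big)'.$$

**Theorem 4.** *Under the assumptions of Theorem 3(i), $\Sigma_n(\hat\phi)\to\Omega$ in probability. Under those of Theorem 3(ii), $\Sigma_n((\hat\phi',\hat\phi^\sigma)')\to\tilde\Omega$ in probability.*

The proof is in Section 7.5.

## 6. Conclusion

For every number of regimes and almost every parameter, an ARHMC(1) model can be estimated at rate $\sqrt n$ without a model for the law or the volatility dynamics of its noise. The information that the autocovariances lack comes from two sources: the martingale property, and the independence of the noise and the chain. We make no claim for noises that are only uncorrelated. We have also not studied efficiency, nonsingularity of $\Omega$, or finite-sample behaviour.

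## 7. Proofs

The letter $c$ denotes a constant that may change from line to line. We use three classical results.

- Averages of a stationary ergodic sequence with integrable norm, in a separable Banach space, converge almost surely in norm (Mourier, 1953).
- If $(z_t)$ is a stationary ergodic square-integrable martingale difference sequence, then $n^{-1/2}\sum_{t\le n}z_t$ converges in law to $\mathcal N(0,\mathbb Ez_0^2)$ (Billingsley, 1961).
- For $p>2$, $|\operatorname{Cov}(U,V)|\le c\,\alpha^{1-2/p}\|U\|_p\|V\|_p$, where $\alpha$ is the strong mixing coefficient between $\sigma(U)$ and $\sigma(V)$ (Davydov, 1968).

### 7.1. Proofs of Propositions 1 and 2

The functions that define $\Theta^*$ inside the open set $\Theta^+$ are rational in $\theta$. For Proposition 1, it is therefore enough to find one point where none of them vanishes. Take
$$0<a(1)<\dots<a(K)<1,\qquad f\equiv1,\qquad P=(1-\epsilon)I_K+\epsilon\mathbf 1\mathbf 1'/K.$$
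All the $\beta_k$ are positive. As $\epsilon\to0$, we have $B_\theta\to A_\theta$ and $v_\theta\to(I_K-A_\theta^2)^{-1}\mathbf 1/K$. So $O_\theta$ and $V_\theta$ tend to invertible Vandermonde matrices, up to transposition and a positive diagonal factor. Any small $\epsilon>0$ works.

For Proposition 2, the Cayley–Hamilton theorem shows that $(\gamma_k)$ obeys the linear recurrence given by the characteristic polynomial of $B_\theta$. Hence $(\gamma_1,\dots,\gamma_N)$ is a polynomial function of $\gamma_1,\dots,\gamma_K$ and of the $K$ non-leading coefficients of that polynomial. The chain rule gives the bound. ∎

### 7.2. Proof of Theorem 1

Put $W_t=1+\sum_{j=-m}^{K-1}|X_{t+j}|$, which belongs to $L^2$. Let $\mathcal A$ be the class of functions $g(y)=\int \exp(\mathrm iuy)\mu(du)$, where $\mu$ is a complex measure with $\int(1+u^2)|\mu|(du)<\infty$. This vector space contains the constants and the Schwartz functions.

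**Lemma 1.** *Uniformly on compact subsets of $\Theta^*$,*
$$|\Psi_t(\theta)(u)|\le c(1+|u|)W_t,\qquad |\partial_\theta\Psi_t(\theta)(u)|\le c(1+|u|)^2W_t^2. \tag{7.1}$$
*The maps $\Psi_t$ and $\Psi$ are $C^1$ with values in $\mathbb H$. If $\Psi(\theta)=0$, then $\mathbb E\chi_t(\theta,u)=0$ for all $u$, and $\mathbb E\psi_t(\theta,\mathbf g)=0$ for all $\mathbf g\in\mathcal A^m$. If $J\dot\theta=0$, then the derivatives of all these means at $\theta_0$ in the direction $\dot\theta$ vanish.*

*Proof.* Each entry of $M_\theta^{\mathbf g_u}(x)$ is a finite sum of terms $\lambda(\theta)\exp(\mathrm i\,u'L(\theta)x)$, with a smooth scalar $\lambda$ and a smooth real matrix $L$. Hence
$$|\delta_jM|\le c|u|,\qquad |\partial_\theta\delta_jM|\le c|u|(1+|u||x|).$$
This gives (7.1), the case of $\chi_t$ being immediate. Dominated convergence gives the differentiability. It also shows that the means and their $\theta$-derivatives are continuous in $u$. If they vanish $w$-almost everywhere, they therefore vanish everywhere.

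Finally, $\psi_t$ is multilinear in $\mathbf g$. Integrate in $u$ against $\mu_0\otimes\dots\otimes\mu_{m-1}$, where $\mu_l$ represents $g_l$. The bounds (7.1) justify Fubini's theorem, for the means and for their derivatives. ∎

Define
$$T_\theta=R_\theta B_0-B_\theta R_\theta,\qquad D_\theta=Q_\theta R_\theta-R_\theta Q_0.$$
Both vanish at $\theta_0$. By (3.2) and direct expansion,
$$\mathbf 1'D_\theta=0,\qquad T_\theta=(R_\theta A_0-A_\theta R_\theta)Q_0-A_\theta D_\theta. \tag{7.2}$$
For a $K\times K$ matrix $D$, put
$$S_\theta(D,\mathbf g)=\Pi_\theta\sum_{j=1}^m\mathbb E\big[M_\theta^{\mathbf g}(\underline X_t^{[j]})\,Q_\theta^{j-1}De_{t-j}\big].$$

**Lemma 2.** *For $\theta\in\Theta^*$,*
$$\mathbb E\chi_t(\theta,u)=T_\theta\,\mathbb E\Big[X_{t-1}e_{t-1}\exp\Big(\mathrm i\sum_lu_lX_{t-1-l}\Big)\Big]. \tag{7.3}$$
*If $\mathbf g\in\mathcal A^m$ and $g_l(0)=0$ for some $l$, then*
$$\mathbb E\psi_t(\theta,\mathbf g)=\Pi_\theta\mathbb E\big[M_\theta^{\mathbf g}(\underline X_t)R_\theta e_t\big]+S_\theta(D_\theta,\mathbf g). \tag{7.4}$$
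*Moreover, there is $\varrho<1$ such that, for all $k\ge m$ and all $u$,*
$$\big|\mathbb E\big(\Psi_t(\theta_0)(u)\mid\mathcal F_{t-k}\big)\big|\le c\varrho^k. \tag{7.5}$$
*In particular $\Psi(\theta_0)=0$.*

*Proof.* By (3.1) and (3.2),
$$\mathbb E(\xi_t(\theta)-B_\theta\xi_{t-1}(\theta)\mid\mathcal F_{t-1})=T_\theta X_{t-1}e_{t-1}.$$
This proves (7.3), and also (7.5) for the component $\chi_t$.

Write $M^{[j]}=M_\theta^{\mathbf g}(\underline X_t^{[j]})$. The matrix $\delta_jM_\theta^{\mathbf g}(\underline X_t)$ is bounded and $\mathcal F_{t-j}$-measurable. By (3.2), the $j$th summand in (3.4) has conditional mean
$$(M^{[j]}-M^{[j+1]})\,Q_\theta^jR_\theta e_{t-j} \tag{7.6}$$
given $\mathcal F_{t-j}$. Since $M^{[j+1]}$ is $\mathcal F_{t-j-1}$-measurable,
$$\mathbb E[M^{[j+1]}Q_\theta^jR_\theta e_{t-j}]=\mathbb E[M^{[j+1]}Q_\theta^jR_\theta Q_0e_{t-j-1}].$$
If some $g_l(0)$ is zero, then $M^{[m+1]}=0$. Summing over $j$ and collecting the terms in $M^{[j]}$ gives (7.4).

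Now take $\theta=\theta_0$ and $\mathbf g=\mathbf g_u$. Then (7.6) equals $\mathbb E\{(M^{[j]}-M^{[j+1]})e_t\mid\mathcal F_{t-j}\}$, and $M^{[m+1]}=Q_0^{-m}$. Condition further on $\mathcal F_{t-k}$, telescope, and use (3.3). We obtain
$$\mathbb E(\psi_t(\theta_0,\mathbf g_u)\mid\mathcal F_{t-k})=\mathbb E\Big\{\exp\Big(\mathrm i\sum_lu_l\eta_{t-l}\Big)-1\ \Big|\ \mathcal F_{t-k}\Big\}\ \Pi_0Q_0^{k-m}e_{t-k}.$$
The scalar factor has modulus at most 2. The matrix $\Pi_0Q_0^j=Q_0^j-\pi_0\mathbf 1'$ tends to zero geometrically, because $P$ has positive entries. ∎

The following observation connects (A3) and (A4) with the observations. For real $\lambda$,
$$X_t-\lambda X_{t-1}=f_0(\Delta_t)(\eta_t-\zeta_t),\qquad \zeta_t=\frac{(\lambda-a_0(\Delta_t))X_{t-1}}{f_0(\Delta_t)}. \tag{7.7}$$
Given the whole chain, the noise keeps its law, and $(\zeta_t)$ is predictable by (2.2). Thus (A3) implies $\mathbb P(X_t=\lambda X_{t-1})=0$ for every $\lambda$, including $\lambda=0$.

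Fix a smooth function $b:\mathbb R\to[0,1]$ supported in $[-1,1]$, with $b(0)=1$. For $q\ge1$, call $(\mathbf g^h)_{0<h\le1}$ a *$q$-family* if

- $g_l=b(\cdot/h)$ for $l<q$;
- $g_q,\dots,g_{m-1}$ belong to $\mathcal A$ and do not depend on $h$;
- $g_q(0)=0$.

The next lemma is the main step.

**Lemma 3.** *Let $\theta\in\Theta^*$ and $m\ge K+q$, and let $D$ satisfy $\mathbf 1'D=0$. If $S_\theta(D,\mathbf g^h)\to0$ as $h\to0$ for every $q$-family, then $D=0$.*

*Proof.* In this proof $Q,F,C,\pi,\Pi,G$ are evaluated at $\theta$. We examine the terms of $S_\theta(D,\mathbf g^h)$ according to $j$.

For $j\le q$, the product contains $G^{b(\cdot/h)}(0,X_{t-j})$. This factor tends to zero almost surely, since every $a(i)$ is nonzero and $X_{t-j}\ne0$ almost surely. All factors are bounded uniformly in $h$, so these terms tend to zero.

For $j\ge q+2$, the product contains $G^{g_q}(0,0)=0$.

For $j=q+1$, the factors with $l<q$ multiply to $Q^{-q}$, which cancels $Q^{j-1}$. This term does not depend on $h$, so it must vanish. With $s=t-q-1$, we have shown that
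$$\Pi\,\mathbb E\Big[Q^{-1}G^{g_{m-1}}(X_{t-m+1},X_{t-m})\cdots Q^{-1}G^{g_{q+1}}(X_s,X_{s-1})\,Q^{-1}G^{g_q}(0,X_s)\,De_s\Big]=0.$$

We apply this identity with polynomials of total degree two. To justify this, replace $y^p$ by $y^pb(\epsilon y)$ for $p=1,2$, and let $\epsilon\to0$; the integrand is dominated by $cW_t^2$. Put
$$y_k=D\,\mathbb E(X_sX_{s-k}e_s)=\sigma_0^2DB_0^kv_0,$$
and note that $\mathbf 1'y_k=0$. Recall also that $\Pi Q^{-j}z=0$ if and only if $z$ is a multiple of $\pi$.

First take $g_q(y)=y^2$, and all later functions equal to 1. Then
$$C^2y_0\in\mathbb R\pi.$$
Next, for $1\le k<K$, take $g_q(y)=g_{q+k}(y)=y$, and the other later functions equal to 1. This is possible because $q+k\le m-1$. The two nontrivial factors are $-CX_s$ and $F^{-1}X_{s-k+1}-CX_{s-k}$, and they are separated by $Q^{-k}$. Hence
$$CQ^{-k}Cy_k-F^{-1}Q^{-k}Cy_{k-1}\in\mathbb R\pi.$$

We argue by induction on $k$. If $k=0$, or if $y_{k-1}=0$, these relations give $y_k=\lambda C^{-1}Q^kC^{-1}\pi$ for some scalar $\lambda$. Then $0=\mathbf 1'y_k=\lambda\beta_k(\theta)$. We have $\beta_0>0$, and $\beta_k\ne0$ for $1\le k<K$. So $y_k=0$.

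Thus $DV_0=0$. Since $V_0$ is invertible, $D=0$. ∎

*Proof of (i).* Lemma 2 gives $\Psi(\theta_0)=0$. Conversely, suppose that $\Psi(\theta)=0$. Differentiate (7.3) in $u_k$ at $u=0$, for $0\le k<K$. By (3.1) we get $T_\theta V_0=0$, so $T_\theta=0$.

Apply (7.4) to a 1-family. Its first term contains $G_\theta^{b(\cdot/h)}(X_t,X_{t-1})$, which tends to zero almost surely by (7.7). By bounded convergence, $S_\theta(D_\theta,\mathbf g^h)\to0$. Lemma 3 gives $D_\theta=0$.

Now (7.2) yields $R_\theta A_0=A_\theta R_\theta$, where $R_\theta$ is invertible. Both diagonal matrices have strictly increasing entries, so $A_\theta=A_0$ and $R_\theta$ is diagonal. As $\mathbf 1'R_\theta=\mathbf 1'$, we obtain $R_\theta=I_K$. Then $D_\theta=0$ reads $Q_\theta=Q_0$.

It remains to identify $f$. Take $\mathbf g=(g,1,\dots,1)$ with $g(y)=1-\exp(-y^2)$, and set $\Lambda(\lambda)=\mathbb Eg(\lambda\eta_t)$. This function has a positive derivative on $(0,\infty)$. Whenever $(A_\theta,Q_\theta)=(A_0,Q_0)$, formula (7.4) becomes
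$$\mathbb E\psi_t(\theta,\mathbf g)=\Pi_0Q_0^{-m}\Big(\pi_0(i)\,\Lambda\big(f_0(i)/f(i)\big)\Big)_{1\le i\le K}. \tag{$*$}$$
This vanishes only if $f_0(i)/f(i)$ does not depend on $i$. The ratio is 1 for $i=1$, so $f=f_0$.

*Proof of (ii).* Suppose that $J\dot\theta=0$, and let a dot denote the derivative at $\theta_0$ in the direction $\dot\theta$. The argument used above for (7.3) gives $\dot T=0$.

Differentiate (7.4) for an $r$-family. Since $D_{\theta_0}=0$, the result is
$$0=U_h+S_{\theta_0}(\dot D,\mathbf g^h),$$
where $U_h$ is the derivative of the first term of (7.4). Writing $M=M_{\theta_0}^{\mathbf g^h}(\underline X_t)$, we have $|U_h|\le c\,\mathbb E(|M|+|\dot M|)$.

Let $E_h$ be the event that, for each $l<r$, some $i$ satisfies
$$|X_{t-l}-a_0(i)X_{t-l-1}|\le hf_0(i).$$
Outside $E_h$, one factor of $M$ vanishes together with its derivative, so $M=\dot M=0$. On $E_h$, each term of $\dot M$ has exactly one differentiated factor, which is bounded by $ch^{-1}W_t$. The other factors are bounded uniformly in $h$.

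Take a union over the $K^r$ choices of indices, condition on the chain, and apply (7.7) and (A4). This gives $\mathbb P(E_h)\le ch^2$. By the Cauchy–Schwarz inequality,
$$|U_h|\le ch^{-1}\mathbb E(W_t\mathbb 1_{E_h})\le c\,\{\mathbb E(W_t^2\mathbb 1_{E_h})\}^{1/2}\longrightarrow0.$$
Since $\mathbf 1'\dot D=0$, Lemma 3 with $q=r$ gives $\dot D=0$.

Differentiating (7.2) now yields $\dot A=\dot RA_0-A_0\dot R$. The diagonal entries of this identity give $\dot A=0$. The other entries show that $\dot R$ is diagonal. Since $\mathbf 1'\dot R=0$, we get $\dot R=0$, and hence $\dot Q=\dot D=0$.

Only $f$ can therefore vary in the direction $\dot\theta$. Differentiating $(*)$ shows that $\dot f(i)/f_0(i)$ does not depend on $i$. As $\dot f(1)=0$, we conclude that $\dot\theta=0$. ∎

### 7.3. Proof of Theorem 2

By (7.1), the ergodic theorem applies to $\Psi_t$ and its partial derivatives, viewed as elements of $C(\Theta;\mathbb H)$. Thus, almost surely,
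$$\sup_{\Theta}\|\hat\Psi_n-\Psi\|+\sup_\Theta\|\partial_\theta\hat\Psi_n-\partial_\theta\Psi\|\longrightarrow0. \tag{7.8}$$
Since $\|\hat\Psi_n(\hat\theta_n)\|\le\|\hat\Psi_n(\theta_0)\|\to0$, every limit point of $\hat\theta_n$ is a zero of $\Psi$. By Theorem 1(i), it equals $\theta_0$. Finally, $\hat\gamma_0\to\sigma_0^2\tau(\theta_0)$, and $\tau$ is continuous and positive. ∎

### 7.4. Proof of Theorem 3

For a sequence $y$ of vectors or of elements of $\mathbb H$, define the seminorm
$$|y|_n=\Big\{\frac1{k_n\ell}\sum_{j=1}^{k_n}\Big\|\sum_{t\in\mathcal I_j}y_t\Big\|^2\Big\}^{1/2}.$$
The next lemma is Gordin's approximation, together with its consequence for block variances.

**Lemma 4.** *Let $Y_t$ be a fixed measurable vector function of $(\Delta_s,\eta_s)_{s\le t+K}$, with mean zero. Suppose that for some $p\ge2$, with $p'=p/(p-1)$,*
$$Y_0\in L^p,\qquad \sum_{k\ge0}\|\mathbb E(Y_k\mid\mathcal F_0)\|_{p'}<\infty.$$
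*Then $\Sigma=\sum_k\operatorname{Cov}(Y_0,Y_k)$ converges absolutely, $n^{-1/2}\sum_{t\le n}Y_t$ converges in law to $\mathcal N(0,\Sigma)$, and $\Sigma_n(Y)\to\Sigma$ in probability.*

*Proof.* Shift time so that $Y$ is adapted. Hölder's inequality gives the absolute convergence. For the other claims we may assume that $Y$ is scalar, by the Cramér–Wold device and polarisation.

Put $\epsilon_k=\|\mathbb E(Y_k\mid\mathcal F_0)\|_{p'}$ and $Y_t^L=\mathbb E(Y_t\mid\mathcal F_{t-L})$. For $k\ge0$,
$$|\mathbb E(Y_0^LY_k^L)|=|\mathbb E\{Y_0^L\,\mathbb E(Y_k\mid\mathcal F_{-L})\}|\le\|Y_0\|_p\,\epsilon_{k+L}.$$
Hence
$$\sup_n\frac1n\mathbb E\Big(\sum_{t\le n}Y_t^L\Big)^2\le\bar\epsilon_L:=2\|Y_0\|_p\sum_{k\ge L}\epsilon_k,$$
and $\bar\epsilon_L\to0$.

Consider the stationary martingale differences
$$z_t^L=\sum_{j=0}^{L-1}\{\mathbb E(Y_{t+j}\mid\mathcal F_t)-\mathbb E(Y_{t+j}\mid\mathcal F_{t-1})\}.$$
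Their partial sums differ from those of $Y_t-Y_t^L$ by boundary terms that are bounded in $L^2$ uniformly in $n$. It follows that $\|z_0^L-z_0^{L'}\|_2\le\bar\epsilon_L^{1/2}+\bar\epsilon_{L'}^{1/2}$. The $L^2$ limit $z_t$ is a stationary ergodic martingale difference sequence, and
$$\frac1n\mathbb E\Big(\sum_{t\le n}(Y_t-z_t)\Big)^2\longrightarrow0.$$
This gives $\mathbb Ez_0^2=\Sigma$, the central limit theorem, and $\mathbb E|Y-z|_n^2\to0$.

It remains to prove that $|z|_n^2\to\mathbb Ez_0^2$ in probability. Truncating and conditionally recentring $z$ gives a bounded martingale difference sequence $\bar z$, for which $\mathbb E|z-\bar z|_n^2=\|z_0-\bar z_0\|_2^2$ is as small as we wish. So we may assume that $z$ is bounded.

The variables $(\sum_{\mathcal I_j}z_t)^2-\sum_{\mathcal I_j}z_t^2$ are then martingale differences in $j$. Their variances are $O(\ell^2)$, by Burkholder's inequality. Consequently
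$$|z|_n^2=\frac1{k_n\ell}\sum_{t\le k_n\ell}z_t^2+O_{\mathbb P}(k_n^{-1/2}),$$
and the ergodic theorem finishes the proof. ∎

*Proof of (i).* The variable $\Psi_t(\theta_0)$ is $\mathcal F_{t+K-1}$-measurable, and it is square integrable by (7.1). By (7.5), its autocovariances in $\mathbb H$ decay geometrically. Hence
$$\sup_n\,n\,\mathbb E\|\hat\Psi_n(\theta_0)\|^2<\infty. \tag{7.9}$$

Almost surely, for large $n$, $\hat\theta_n$ lies in a ball around $\theta_0$ that is interior to $\Theta$. Then $\hat J_n^*\hat\Psi_n(\hat\theta_n)=0$, and
$$\hat\Psi_n(\hat\theta_n)=\hat\Psi_n(\theta_0)+\bar J_n(\hat\theta_n-\theta_0),$$
where $\bar J_n$ is the average of $\partial_\theta\hat\Psi_n$ over the segment from $\theta_0$ to $\hat\theta_n$. By (7.8), both $\hat J_n$ and $\bar J_n$ tend to $J$. By Theorem 1(ii), $J^*J$ is invertible. Using (7.9), we obtain
$$\sqrt n(\hat\theta_n-\theta_0)=-(\hat J_n^*\bar J_n)^{-1}\hat J_n^*\sqrt n\,\hat\Psi_n(\theta_0)=\frac1{\sqrt n}\sum_{t=1}^n\phi_t+o_{\mathbb P}(1). \tag{7.10}$$
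By (7.5), Lemma 4 applies to $\phi_t$ with $p=2$.

*Proof of (ii).* Take $p=2+\nu$. The $k$th term of (2.2) has absolute moment of order $2p$ equal to
$$\mathbb E|\eta_0|^{2p}\;\mathbf 1'(|A_0|^{2p}Q_0)^kF_0^{2p}\pi_0.$$
So (A5) gives $X_t\in L^{2p}$. Both $X_t^2$ and $\phi_t$ then belong to $L^p$, and $\phi_t$ satisfies the summability condition of Lemma 4 because $p'\le2$.

Put $H_k=\mathbb E(X_k^2e_k\mid\mathcal F_0)-\sigma_0^2v_0$. Squaring (2.1) and using (A1), we find for $k\ge1$
$$H_k=A_0^2Q_0H_{k-1}+F_0^2\big\{Q_0^ke_0\,\mathbb E(\eta_k^2-\sigma_0^2\mid\mathcal F_0)+\sigma_0^2(Q_0^ke_0-\pi_0)\big\}.$$
By independence, $\mathbb E(\eta_k^2\mid\mathcal F_0)=\mathbb E(\eta_k^2\mid\eta_s,\,s\le0)$. Duality and Davydov's inequality give
$$\|\mathbb E(\eta_k^2-\sigma_0^2\mid\mathcal F_0)\|_{p'}\le c\,\alpha_\eta(k)^{\nu/(2+\nu)}.$$
The $L^{p'}$ norms of the terms in braces are therefore summable. Since $A_0^2Q_0$ has spectral radius less than 1, we get $\sum_k\|H_k\|_{p'}<\infty$.

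As $\mathbb E(X_k^2-\gamma_0\mid\mathcal F_0)=\mathbf 1'H_k$, Lemma 4 applies to $(\phi_t,X_t^2-\gamma_0)$, and hence to $\tilde\phi_t$. A Taylor expansion of $\hat\gamma_0/\tau(\hat\theta_n)$, combined with (7.10), gives
$$\sqrt n(\hat\sigma_n^2-\sigma_0^2)=\frac1{\sqrt n}\sum_{t=1}^n\phi_t^\sigma+o_{\mathbb P}(1).$$
The joint limit follows. ∎

### 7.5. Proof of Theorem 4

Lemma 4 gives $\Sigma_n(\phi)\to\Omega$. By the Cauchy–Schwarz inequality, it suffices to show that $|\hat\phi-\phi|_n\to0$ in probability. We know that $(\hat J_n^*\hat J_n)^{-1}\hat J_n^*\to(J^*J)^{-1}J^*$, and (7.9) gives $|\Psi_\cdot(\theta_0)|_n=O_{\mathbb P}(1)$. Only the difference $\Psi_t(\hat\theta_n)-\Psi_t(\theta_0)$ remains to be controlled.

For large $n$, its norm is at most $c|\hat\theta_n-\theta_0|W_t^2$, by (7.1). Therefore
$$|\Psi_\cdot(\hat\theta_n)-\Psi_\cdot(\theta_0)|_n^2\le c\cdot n|\hat\theta_n-\theta_0|^2\cdot\Big(\frac1n\max_{j\le k_n}\sum_{t\in\mathcal I_j}W_t^2\Big)\cdot\Big(\frac1{k_n\ell}\sum_{t\le k_n\ell}W_t^2\Big).$$
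The first and last random factors are $O_{\mathbb P}(1)$. The middle one tends to zero almost surely. Indeed $\ell/n\to0$, and the ergodic theorem gives
$$\max_{s\le n}\Big|\sum_{t\le s}(W_t^2-\mathbb EW_0^2)\Big|=o(n).$$
This proves the first claim.

Under (A5), Lemma 4 also gives $\Sigma_n(\tilde\phi)\to\tilde\Omega$ and $|X_\cdot^2-\gamma_0|_n=O_{\mathbb P}(1)$. The constant sequence $\hat\gamma_0-\gamma_0$ has seminorm $\sqrt\ell\,|\hat\gamma_0-\gamma_0|=o_{\mathbb P}(1)$. Together with Theorem 2 and the first part, this yields $|\hat\phi^\sigma-\phi^\sigma|_n\to0$ in probability, and the second claim follows. ∎
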